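\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\DeclareMathOperator{\Tr}{\mathbf{Tr}}
\DeclareMathOperator{\Det}{\mathbf{Det}}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Short Lyapunov Proof of the Global Superlinear Convergence of BFGS under Self-Concordance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin and Mokhtari proved that BFGS with an Armijo--Wolfe line search converges at an affine-invariant rate $(K/t)^t$ on strongly self-concordant functions, from every starting point and every positive definite starting matrix. We give a short, self-contained proof of their theorem, with a smaller $K$. It rests on a Lyapunov function whose decrease controls the ratio of consecutive optimality gaps at every iteration, whether or not the unit step is taken. These ratios therefore sum to at most $K$, and the rate follows from the AM--GM inequality. The proof needs no preliminary linear rate, no entry time into a neighborhood of the solution, and no count of exceptional iterations. The same inequalities give both linear rates of Jin and Mokhtari. They also apply to standard self-concordant functions, with a constant that is exponential in the initial gap.
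\end{abstract}

\section{Introduction}

Our subject is the unconstrained problem
\begin{equation}
    \min_{x\in\mathbb{R}^d} f(x),
\end{equation}
where $f$ has a positive definite Hessian and a minimizer $x_*$. Quasi-Newton methods solve it by replacing the Hessian in Newton's method with a matrix built from gradient differences. We study the best known of them, the Broyden--Fletcher--Goldfarb--Shanno (BFGS) method, and simplify the proof of its global superlinear rate. We first recall what is known and how it has been proved.

\medskip\noindent\textbf{Asymptotic guarantees.}
The local superlinear theory goes back to \cite{BDM73,DM74}. Powell \cite{Pow76} proved global convergence on convex functions with an inexact line search. Byrd and Nocedal \cite{BN89} merged the trace and determinant estimates of that analysis into one potential $\Psi$. These works give no explicit superlinear rate.

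\medskip\noindent\textbf{Non-asymptotic guarantees and their proofs.}
Explicit local rates were obtained in \cite{RN22,JM23}. For strongly convex functions with Lipschitz gradient and Hessian, global rates followed for exact \cite{JJM24b} and inexact \cite{Rod24,JJM24a} line searches. Jin and Mokhtari \cite{JM25} then worked under strong self-concordance alone. Their main result \cite[Theorem~4.3]{JM25} bounds the relative optimality gap after $t$ iterations by $(K/t)^t$, with an explicit affine-invariant $K$. Since then, \cite{JY26} has carried this bound over to linear equality constraints by a reduction to the unconstrained case, and \cite{DJYZ26} has given a compact treatment of sublinear and linear rates.

The global superlinear analyses for inexact line searches that we know \cite{Rod24,JJM24a,JM25} all proceed in stages. The one in \cite{JM25} first proves a linear rate. From it, the authors bound the accumulated Hessian error and find a time $t_0$ after which the gap is small. Next they give a criterion for accepting the unit step, which needs a separate descent lemma, and count the later iterations that violate it. Finally they estimate a product of four per-iteration factors, splitting the indices into early, exceptional and regular ones, and the regular ones into two further classes. Several of these steps are quoted from \cite{JJM24a,JJM24b}.

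\medskip\noindent\textbf{Contributions:}
We replace these stages by one inequality that holds from the first iteration on.
\begin{itemize}
\item We exhibit an explicit $V_t\ge0$ and a constant $\delta$, depending only on the line search parameters, such that
\begin{equation}\label{eq:intro}
    \frac{f(x_{t+1})-f(x_*)}{f(x_t)-f(x_*)}\le\delta\,(V_t-V_{t+1}).
\end{equation}
In essence, $V_t$ is the constant $K$ of \cite{JM25} evaluated along the trajectory. Summing \eqref{eq:intro} and applying AM--GM gives the rate $(\delta V_0/t)^t$ (Theorem~\ref{thm:super}). The complete proof takes about two pages and uses only calculus and linear algebra.
\item The bound implies \cite[Theorem~4.3]{JM25} with its stated constants, for all admissible parameters (Corollary~\ref{cor:JM}). As by-products we recover the two linear rates of that paper (Theorem~\ref{thm:linear}) and obtain a version for standard self-concordant functions (Proposition~\ref{prop:standard}).
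\end{itemize}

Several ingredients are borrowed, although we prove each of them. The one-step change of $\Psi$ is from \cite{BN89}. Its combination with the Wolfe conditions in \eqref{eq:onestep}, and the passage from there to a linear rate, are from \cite{JJM24a}; see also \cite{DJYZ26}. The Hessian bounds on sublevel sets are from \cite{JM25}. Testing the unit step by a Rayleigh quotient follows \cite{Rod24,JJM24a}, and turning a bounded sum into a superlinear rate by AM--GM follows \cite{RN22}. A potential that adds a multiple of the square root of the gap to a matrix error appears in \cite[Section~6.3]{KMT26}, for a modified method whose safeguard enforces a fixed contraction at each step. Classical BFGS has no such safeguard. What we add is the potential $V_t$, the inequality \eqref{eq:W} that makes it decrease, and \eqref{eq:intro}.

\medskip\noindent\textbf{Notation.}
The Euclidean norm is $\|\cdot\|$, and $\|u\|_x:=(u^\top\nabla^2f(x)u)^{1/2}$. We use $\mathbb{S}^d_{++}$ for the symmetric positive definite matrices, $\preceq$ for the semidefinite order, and $\Tr$ and $\Det$ for trace and determinant.

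\section{Background and Preliminaries}

Let $g_t:=\nabla f(x_t)$. From $x_0\in\mathbb{R}^d$ and $B_0\in\mathbb{S}^d_{++}$, BFGS computes
\begin{equation}\label{eq:bfgs}
    d_t=-B_t^{-1}g_t,\qquad x_{t+1}=x_t+\eta_td_t,\qquad
    B_{t+1}=B_t-\frac{B_ts_ts_t^\top B_t}{s_t^\top B_ts_t}+\frac{y_ty_t^\top}{y_t^\top s_t},
\end{equation}
where $s_t:=x_{t+1}-x_t$ and $y_t:=g_{t+1}-g_t$. The step size $\eta_t>0$ obeys the Armijo--Wolfe conditions
\begin{align}
    f(x_t+\eta_td_t)&\le f(x_t)+\alpha\eta_t\,g_t^\top d_t,\label{eq:armijo}\\
    \nabla f(x_t+\eta_td_t)^\top d_t&\ge\beta\,g_t^\top d_t,\label{eq:wolfe}
\end{align}
with $0<\alpha<\beta<1$ and $\alpha<1/2$. All results below concern an arbitrary run of \eqref{eq:bfgs}--\eqref{eq:wolfe}, with any $x_0\ne x_*$ and any $B_0\in\mathbb{S}^d_{++}$. If the run reaches $x_*$, it stays there and the rate bounds become trivial. One-step statements and sums over $t$ refer to the iterations with $x_t\ne x_*$.

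\subsection{Assumptions}

Our hypotheses are those of \cite{JM25}.

\begin{assumption}\label{ass:ssc}
The function $f$ is twice differentiable, $\nabla^2f\succ0$, and for some $M>0$,
\begin{equation}\label{eq:ssc}
    \nabla^2f(x)-\nabla^2f(y)\preceq M\|x-y\|_z\,\nabla^2f(y)\qquad\text{for all }x,y,z\in\mathbb{R}^d.
\end{equation}
\end{assumption}

\begin{assumption}\label{ass:unit}
The line search returns $\eta_t=1$ whenever this value satisfies \eqref{eq:armijo} and \eqref{eq:wolfe}.
\end{assumption}

In \cite{JM25}, Assumption~\ref{ass:unit} is stated in the text preceding Theorem~4.3 and used in its proof. It cannot be dropped: for $f(x)=x^2/2$ and $B_0=1$, the steps $\eta_t=1-\beta$ satisfy \eqref{eq:armijo} and \eqref{eq:wolfe} and give $x_t=\beta^tx_0$. The linear rates do not need it.

\subsection{Definitions}

We keep the notation of \cite{JM25}. For $A\in\mathbb{S}^d_{++}$ and $u>-1$, let
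\[
    \Psi(A):=\Tr(A)-d-\log\Det(A)\ge0,\qquad \omega(u):=u-\log(1+u),
\]
and let $\omega^{-1}$ be the inverse of $\omega$ on $[0,\infty)$. The errors of the iterate and of the matrix are measured through
\begin{gather*}
    C_t:=f(x_t)-f(x_*),\qquad D_t:=2\omega^{-1}(M^2C_t/4),\\
    \tilde B_t:=\nabla^2f(x_*)^{-\frac12}B_t\nabla^2f(x_*)^{-\frac12},\qquad \bar B_t:=\frac{\tilde B_t}{1+D_0}.
\end{gather*}
By \eqref{eq:armijo}, the ratio $q_t:=C_{t+1}/C_t$ lies in $[0,1)$, so $D_t$ decreases. Our Lyapunov function is
\begin{equation}\label{eq:V}
    V_t:=\Psi(\tilde B_t)+3W_t,\qquad\text{where}\quad
    W_t:=D_t\big(\Psi(\bar B_t)+\kappa\big),\quad
    \kappa:=\frac{(1+D_0)^2}{\alpha(1-\beta)}.
\end{equation}

\section{Global Linear Convergence Rates}

Because $f$ is not quadratic, $\Psi(\tilde B_t)$ can increase in one step, by an amount of order $D_t$. The second inequality of the next lemma shows that the decrease of $W_t$ pays for this.

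\begin{lemma}\label{lem:W}
Under Assumption~\ref{ass:ssc}, every iteration satisfies
\begin{align}
    \Psi(\bar B_t)-\Psi(\bar B_{t+1})&\ge\log\frac{2}{\kappa(1-q_t)},\label{eq:onestep}\\
    W_t-W_{t+1}&\ge D_t.\label{eq:W}
\end{align}
\end{lemma}

Two linear rates follow quickly. They play no part in the proof of the superlinear rate.

\begin{theorem}\label{thm:linear}
Under Assumption~\ref{ass:ssc}, for every $t\ge1$,
\[
    \frac{C_t}{C_0}\le\left(1-\frac{2\alpha(1-\beta)}{(1+D_0)^2}\,e^{-\Psi(\bar B_0)/t}\right)^t
    \qquad\text{and}\qquad
    \frac{C_t}{C_0}\le\left(1-2\alpha(1-\beta)\,e^{-V_0/t}\right)^t.
\]
\end{theorem}

The first bound is \cite[Theorem~3.1]{JM25} with $\alpha(1-\beta)$ doubled. The second is at most $(1-2\alpha(1-\beta)/3)^t$ once $t\ge V_0$. This gives \cite[Theorem~3.3]{JM25}, whose threshold is $V_0+6\kappa D_0$.

\section{Global Superlinear Convergence Rates}

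Define
\begin{equation}\label{eq:delta}
    \gamma:=\min\left\{\beta,\ \frac{1-2\alpha}{2-2\alpha}\right\}\in\Big(0,\frac12\Big),
    \qquad \delta:=\max\left\{10,\ \frac{2}{\gamma^2}\right\}.
\end{equation}
The core of the paper is the following one-step bound.

\begin{lemma}\label{lem:key}
Under Assumptions~\ref{ass:ssc} and~\ref{ass:unit}, every iteration satisfies
\[
    q_t\le\delta\,(V_t-V_{t+1}).
\]
Moreover, $\eta_t=1$ whenever $V_t-V_{t+1}\le\gamma^2/2$.
\end{lemma}

If $V_t$ drops by more than $\gamma^2/2$, the bound holds simply because $q_t<1$. A smaller drop forces two things at once: $f$ is nearly quadratic on the current sublevel set, and $d_t$ is nearly the Newton direction. The unit step is then accepted, and it leaves a fraction of the gap that is at most ten times the drop. Since one number certifies both facts, we never have to wait for the iterates to approach $x_*$.

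\begin{theorem}\label{thm:super}
Under Assumptions~\ref{ass:ssc} and~\ref{ass:unit}, for any $x_0$ and any $B_0\in\mathbb{S}^d_{++}$ we have $\sum_{t\ge0}q_t\le\delta V_0$. Consequently, for every $t\ge1$,
\begin{equation}\label{eq:main}
    \frac{f(x_t)-f(x_*)}{f(x_0)-f(x_*)}\le\left(\frac{\delta V_0}{t}\right)^t,\qquad
    V_0=\Psi(\tilde B_0)+3D_0\left(\Psi(\bar B_0)+\frac{(1+D_0)^2}{\alpha(1-\beta)}\right).
\end{equation}
\end{theorem}

Every quantity in \eqref{eq:main} is affine invariant. The first assertion also shows that $q_t\to0$, so the gaps converge Q-superlinearly.

To compare with \cite{JM25}, recall the constants used there:
\begin{gather*}
    \delta_2=\max\Big\{\tfrac{15}{16},\tfrac{1}{\sqrt{2(1-\alpha)}}\Big\},\qquad
    \delta_3=\tfrac{1}{\sqrt{1-\beta}},\qquad
    \delta_4=\tfrac{1}{\min\{\omega(\delta_2-1),\,\omega(\delta_3-1)\}},\\
    \delta_5=\tfrac{\max\{2+2/\delta_2,\,4\delta_3\}}{2\delta_2-17/16},\qquad
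    \delta_6=\log\tfrac{1}{2\alpha(1-\beta)},\\
    \delta_7=1+\delta_4\delta_6+\delta_5,\qquad
    \delta_8=2\delta_7+\tfrac{2\delta_2-1/16-\log\delta_2}{2\delta_2-17/16}.
\end{gather*}

\begin{corollary}\label{cor:JM}
We have $\delta\le\delta_7$ and $3\delta\le\delta_8$. Hence, under Assumptions~\ref{ass:ssc} and~\ref{ass:unit}, for every $t_0\ge0$ and $t\ge1$,
\[
    \frac{f(x_t)-f(x_*)}{f(x_0)-f(x_*)}\le
    \left(\frac{\delta_6t_0+\delta_7\Psi(\tilde B_0)+\delta_8D_0\big(\Psi(\bar B_0)+\frac{3(1+D_0)^2}{\alpha(1-\beta)}\big)}{t}\right)^t.
\]
\end{corollary}

Taking for $t_0$ the entry time defined in \cite[Lemma~4.2]{JM25} gives exactly \cite[Theorem~4.3]{JM25}. For the values $\alpha=0.1$ and $\beta=0.9$ used in the experiments there, $\delta=10.125$ while $\delta_7>1900$.

Our proof uses \eqref{eq:ssc} only to bound the Hessian on sublevel sets. Such a bound is also available under standard self-concordance, a case left open in \cite{JM25}. For that class, \cite{GG19} gives asymptotic results and \cite{JM23} gives local rates.

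\begin{proposition}\label{prop:standard}
Let $f$ be $C^3$ on an open convex set $\Omega\ni x_0$, tend to $+\infty$ at its boundary points, and equal $+\infty$ outside it. Suppose that $f$ has a minimizer, and that $\nabla^2f(x)\succ0$ and $|\nabla^3f(x)[u,u,u]|\le M\|u\|_x^3$ for all $x\in\Omega$ and $u\in\mathbb{R}^d$, where $M>0$. Then Theorems~\ref{thm:linear} and~\ref{thm:super} hold without Assumption~\ref{ass:ssc}, provided that $D_0$ is replaced by $e^{D_0}-1$ everywhere, including in $\bar B_0$.
\end{proposition}

\section{Complexity Analysis}

\noindent\textbf{Iteration Complexity.}
Let $\epsilon\in(0,1)$ and $\ell:=\log(1/\epsilon)$. By Theorems~\ref{thm:linear} and~\ref{thm:super}, $C_t\le\epsilon C_0$ as soon as $t\ge\min\{T_1,T_2,T_3\}$, where
\[
    T_1=\max\Big\{\Psi(\bar B_0),\frac{3\kappa\ell}{2}\Big\},\quad
    T_2=\max\Big\{V_0,\frac{3\ell}{2\alpha(1-\beta)}\Big\},\quad
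    T_3=\frac{2\ell}{\log\big(1+\ell/(\delta V_0)\big)}.
\]
To check $T_3$, put $u=\ell/(\delta V_0)$. Since $\log(1+u)\le u/\sqrt{1+u}$, any $t\ge T_3$ has $t/(\delta V_0)\ge\sqrt{1+u}$, and so $t\log(t/(\delta V_0))\ge\ell$.

\medskip\noindent\textbf{Line Search Complexity.}
By Lemma~\ref{lem:key}, $V_t$ never increases, and it drops by more than $\gamma^2/2$ whenever $\eta_t\ne1$. A line search that starts at $\eta=1$ therefore needs more than one trial in at most $2V_0/\gamma^2$ iterations of the whole run. For the number of trials made by a specific bisection scheme, see \cite[Proposition~5.1]{JM25}; we do not revisit that estimate.

\section{Conclusions}

The global superlinear rate of BFGS under strong self-concordance follows from one telescoping inequality, $C_{t+1}/C_t\le\delta(V_t-V_{t+1})$. This removes the division into phases from the analysis and improves the constants. For standard self-concordant functions the same proof gives a constant that is exponential in $D_0$. We do not know whether a polynomial dependence is possible there.

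\appendix
\section*{Appendix}

Theorem~\ref{thm:super} is proved by Appendices~\ref{app:notation}, \ref{app:lemmas}, \ref{app:W}, \ref{app:key} and~\ref{app:super}. The other parts treat the by-products and the comparison of constants.

\section{Notations}\label{app:notation}

Let $H=\nabla^2f(x_*)$. Replace $f$ by $x\mapsto f(x_*+H^{-1/2}x)-f(x_*)$, the iterate $x_t$ by $H^{1/2}(x_t-x_*)$, and $B_t$ by $\tilde B_t$. This multiplies $s_t,d_t$ by $H^{1/2}$ and $g_t,y_t$ by $H^{-1/2}$. It therefore preserves \eqref{eq:bfgs}--\eqref{eq:ssc} and the numbers $C_t,D_t,W_t,V_t$. So from now on
\[
    x_*=0,\qquad f(0)=0,\qquad \nabla^2f(0)=I,\qquad \tilde B_t=B_t.
\]
Fix an iteration $t$. Write $S_t:=\{x:f(x)\le C_t\}$, $L:=1+D_t$ and $L_0:=1+D_0\ge L$, and set
\[
    \lambda:=-g_t^\top d_t=d_t^\top B_td_t,\qquad
    a:=\frac{\|g_t\|^2}{\lambda},\qquad
    \rho:=\frac{\lambda}{\|d_t\|^2},\qquad
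    r:=\frac{y_t^\top s_t}{s_t^\top B_ts_t}.
\]
The Cauchy--Schwarz inequality gives $a\ge\rho$.

\section{Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:hessian}
Under Assumption~\ref{ass:ssc}:
\begin{enumerate}
\item[(a)] the convex set $S_t$ is compact, and $L^{-1}I\preceq\nabla^2f(x)\preceq LI$ for all $x\in S_t$;
\item[(b)] $D_{t+1}\le\sqrt{q_t}\,D_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $z=0$, condition \eqref{eq:ssc} reads $\nabla^2f(x)\preceq(1+M\|x-y\|)\nabla^2f(y)$ for all $x,y$. Thus $\nabla^2f$ is continuous, and $(1+2u)^{-1}I\preceq\nabla^2f(x)\preceq(1+2u)I$, where $u:=M\|x\|/2$. Taylor's formula, applied first to $f$ and then to $\omega$, gives
\[
    \frac{M^2}{4}f(x)\ge u^2\int_0^1\frac{1-\tau}{1+2\tau u}\,d\tau
    \ge u^2\int_0^1\frac{1-\tau}{(1+\tau u)^2}\,d\tau=\omega(u).
\]
Hence $2u\le D_t$ on $S_t$, which proves (a). The last integral shows that $\omega(u)/u^2$ is decreasing. So $q_t=\omega(D_{t+1}/2)/\omega(D_t/2)\ge(D_{t+1}/D_t)^2$, which is (b).
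\end{proof}

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass:ssc}, $B_{t+1}$ is positive definite, and
\begin{gather}
    C_t\le\frac{La\lambda}{2},\qquad r\ge\frac{1}{L\rho},\label{eq:basic}\\
    \Psi(B_t/c)-\Psi(B_{t+1}/c)\ge\frac{a-L}{c}+\log r\qquad\text{for every }c>0.\label{eq:psi}
\end{gather}
\end{lemma}

\begin{proof}
By induction we may assume $B_t\succ0$. The points $0$, $x_t$ and $x_{t+1}$ lie in $S_t$, so Lemma~\ref{lem:hessian}(a) applies on the segments between them. First,
\[
    0=f(0)\ge C_t-g_t^\top x_t+\frac{\|x_t\|^2}{2L}\ge C_t-\frac{L\|g_t\|^2}{2}=C_t-\frac{La\lambda}{2}.
\]
Second, $y_t=Js_t$ with $J=\int_0^1\nabla^2f(x_t+\tau s_t)\,d\tau$ and $L^{-1}I\preceq J\preceq LI$. Hence $y_t^\top s_t\ge\|s_t\|^2/L$, which is the bound on $r$, and $\|y_t\|^2\le L\,y_t^\top s_t$. Taking traces in \eqref{eq:bfgs} now gives $\Tr(B_{t+1})\le\Tr(B_t)-a+L$.

Finally, expanding the product verifies the classical factorization \cite{BGG73}
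\[
    B_{t+1}=(I+ws_t^\top)B_t(I+ws_t^\top)^\top,\qquad w:=\frac{r^{-1/2}y_t-B_ts_t}{s_t^\top B_ts_t}.
\]
As $\Det(I+ws_t^\top)=1+s_t^\top w=\sqrt r$, we get $B_{t+1}\succ0$ and $\Det(B_{t+1})=r\Det(B_t)$. Together with the trace bound, this proves \eqref{eq:psi}.
\end{proof}

\section{Proofs of Lemmas and Theorems}

\subsection{Proof of Lemma~\ref{lem:W}}\label{app:W}

Since $y_t^\top d_t=\eta_tr\lambda$, condition \eqref{eq:wolfe} says that $\eta_tr\ge1-\beta$. By \eqref{eq:armijo} and \eqref{eq:basic},
\begin{equation}\label{eq:progress}
    1-q_t\ge\frac{\alpha\eta_t\lambda}{C_t}\ge\frac{2\alpha(1-\beta)}{Lar}.
\end{equation}
Take $c=L_0$ in \eqref{eq:psi}, and use $L\le L_0$, the inequality $u-1\ge\log u$, and \eqref{eq:progress}:
\[
    \Psi(\bar B_t)-\Psi(\bar B_{t+1})\ge\frac{a}{L_0}-1+\log r\ge\log\frac{ar}{L_0}\ge\log\frac{2}{\kappa(1-q_t)}.
\]
This is \eqref{eq:onestep}. By $\log u\ge1-1/u$ and Lemma~\ref{lem:hessian}(b), its right side is at least
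\[
    1-\kappa\,\frac{1-q_t}{2}\ge1-\kappa(1-\sqrt{q_t})\ge1-\kappa\,\frac{D_t-D_{t+1}}{D_t}.
\]
Multiplying by $D_t$ and using $D_t\Psi(\bar B_{t+1})\ge D_{t+1}\Psi(\bar B_{t+1})$ gives \eqref{eq:W}.\qed

\medskip
Adding three times \eqref{eq:W} to \eqref{eq:psi} with $c=1$, and using $D_t\ge\log L$, we obtain the estimate used below:
\begin{equation}\label{eq:drop}
    E:=V_t-V_{t+1}\ge a-1+\log r+2D_t\ge a-1+\log(L^2r).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:linear}}

By \eqref{eq:drop} and \eqref{eq:progress}, $E\ge\log(Lar)\ge\log\frac{2\alpha(1-\beta)}{1-q_t}$. Together with \eqref{eq:onestep}, this shows that $1-q_i\ge c\,e^{U_{i+1}-U_i}$ both for $(U_i,c)=(\Psi(\bar B_i),2/\kappa)$ and for $(U_i,c)=(V_i,2\alpha(1-\beta))$. In either case $U_t\ge0$, so two applications of AM--GM give
\[
    \Big(\frac{C_t}{C_0}\Big)^{1/t}\le1-\frac1t\sum_{i<t}(1-q_i)\le1-\prod_{i<t}(1-q_i)^{1/t}\le1-c\,e^{-U_0/t}.
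\]
These are the two claimed bounds.\qed

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

Put $p:=L/\rho$, $m:=\min\{\rho,1/\rho\}$ and $\mu:=m/L\in(0,1]$, so that
\begin{equation}\label{eq:window}
    \mu\le\frac{1}{L\rho}\le p\le\frac1\mu.
\end{equation}
We have $\rho-\log\rho\ge m-\log m$; for $\rho=e^v>1$ this is the inequality $\sinh v\ge v$. Hence \eqref{eq:drop}, the bound $r\ge1/(L\rho)$, and $a\ge\rho$ give
\begin{equation}\label{eq:E}
    E\ge a-1+\log p\ge m-1-\log m+\log L\ge\mu-1-\log\mu\ge\frac{(1-\mu)^2}{2}.
\end{equation}
If $E>\gamma^2/2$, then $q_t<1<\delta E$ and we are done. So let $E\le\gamma^2/2$. Then $\mu\ge1-\gamma$ by \eqref{eq:E}, and \eqref{eq:delta} and \eqref{eq:window} yield
\[
    \mu>\tfrac12,\qquad \mu\ge1-\beta,\qquad p\le2(1-\alpha).
\]

\emph{The unit step is taken.}
Let $\varphi(\tau):=f(x_t+\tau d_t)$, so that $\varphi'(0)=-\lambda<0$. The $\tau\ge0$ with $x_t+\tau d_t\in S_t$ form an interval $[0,\bar\tau]$, where $\bar\tau>0$ and $\varphi(\bar\tau)=\varphi(0)$. On this interval $\mu\lambda\le\varphi''\le p\lambda$, by Lemma~\ref{lem:hessian}(a) and \eqref{eq:window}. In particular $0=\varphi(\bar\tau)-\varphi(0)\le-\lambda\bar\tau+p\lambda\bar\tau^2/2$, so $\bar\tau\ge2/p>1$. The bounds on $\varphi''$ thus hold on all of $[0,1]$, and
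\begin{equation}\label{eq:unit}
    \varphi(0)-\varphi(1)\ge\Big(1-\frac p2\Big)\lambda\ge\alpha\lambda,\qquad
    \varphi'(1)\ge-(1-\mu)\lambda\ge-\beta\lambda.
\end{equation}
These are \eqref{eq:armijo} and \eqref{eq:wolfe} for the unit step. By Assumption~\ref{ass:unit}, $\eta_t=1$.

\emph{The ratio $q_t$ is at most $10E$.}
Let $N:=Lap$. Since $ap\ge L\ge1$, we have $1\le N\le(ap)^2$. By \eqref{eq:unit} and \eqref{eq:basic},
\[
    q_t\le1-\frac{2-p}{La}=1-\frac1N+\frac{(p-1)^2}{N}\le\log N+(p-1)^2.
\]
By \eqref{eq:E}, $\log N\le2(a-1+\log p)\le2E$. By \eqref{eq:window} and $\mu>1/2$, we have $|p-1|\le1/\mu-1\le2(1-\mu)$, so \eqref{eq:E} also gives $(p-1)^2\le8E$. Hence $q_t\le10E\le\delta E$.\qed

\subsection{Proof of Theorem~\ref{thm:super}}\label{app:super}

Summing Lemma~\ref{lem:key} gives $\sum_{i<t}q_i\le\delta(V_0-V_t)\le\delta V_0$ for every $t$. By AM--GM, $C_t/C_0=\prod_{i<t}q_i\le(\delta V_0/t)^t$.\qed

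\subsection{Proof of Corollary~\ref{cor:JM}}

Let $\theta:=\max\{\delta_2,1/\delta_3\}\in[15/16,1)$. Then $1-\theta^2=\min\{\gamma,31/256\}$, so $\delta\le2/(1-\theta^2)^2$. Integrating $\omega'(u)=u/(1+u)$ gives $\omega(u)\le u^2/(2\min\{1,1+u\})$. Thus both $\omega(\theta-1)$ and $\omega(1/\theta-1)$ are at most $(1-\theta)^2/(2\theta^2)$. Since $\delta_2=\theta$ or $\delta_3=1/\theta$,
\[
    \delta_4\ge\frac{2\theta^2}{(1-\theta)^2}\ge\theta^2(1+\theta)^2\,\delta\ge3\delta.
\]
Also $\alpha(1-\beta)<\alpha(1-\alpha)<1/4$, so $\delta_6>\log2>1/2$. Therefore $\delta_7\ge\delta_4\delta_6\ge3\delta/2$ and $\delta_8\ge2\delta_7\ge3\delta$. The numerator in the corollary is then at least $\delta V_0$, and Theorem~\ref{thm:super} applies.\qed

\section{Proof for Standard Self-Concordance}

We prove Proposition~\ref{prop:standard}. Normalize as in Appendix~\ref{app:notation}. The arguments above use \eqref{eq:ssc} and the definition of $D_t$ only through Lemma~\ref{lem:hessian}, and they evaluate $f$ only on $S_t$. It therefore suffices to prove that lemma with $e^{D_t}-1$ in place of $D_t$, that is, with $L=e^{D_t}$. Part (b) concerns only $\omega$, and it carries over because $u\mapsto e^u-1$ is increasing, convex and zero at $0$.

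For (a), we use the standard fact that the hypothesis on $\nabla^3f$ implies $|\nabla^3f(x)[u,w,w]|\le M\|u\|_x\|w\|_x^2$ for all $u,w$ \cite[Lemma~5.1.2]{Nes18}. Fix $x\in S_t\setminus\{0\}$. For $\tau\in[0,1]$, let
\[
    h(\tau):=f(\tau x),\qquad v(\tau):=\frac M2\int_0^\tau\sqrt{h''(\sigma)}\,d\sigma,\qquad \nu:=\frac{Mh'}{2\sqrt{h''}}.
\]
For $w\ne0$, the derivative of $\log\|w\|_{\tau x}^2$ is at most $2v'$ in absolute value. Hence
\[
    e^{-2v(1)}I\preceq\nabla^2f(x)\preceq e^{2v(1)}I.
\]
From $h'\ge0$ and $h'''\le M(h'')^{3/2}$ we get $\nu'\ge(1-\nu)v'$, so $(1-\nu)e^v$ is nonincreasing. As $\nu(0)=v(0)=0$, it follows that $\nu\ge1-e^{-v}\ge v/(1+v)=\omega'(v)$. Therefore $\frac{M^2}{4}h'=\nu v'\ge(\omega\circ v)'$, and integration gives $\omega(v(1))\le M^2f(x)/4\le M^2C_t/4$. Thus $2v(1)\le D_t$, which proves the Hessian bounds. They imply $f(x)\ge e^{-D_t}\|x\|^2/2$ on the closed set $S_t$, so $S_t$ is a compact subset of $\Omega$.\qed

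\end{document}
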